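# Optimal Sequential Strategies for the Exact Conversion of Quantum Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown quantum state is one of $\rho_0,\dots,\rho_m$. Requesting copies one at a time, we wish to output $\sigma_j^{\otimes n}$, with no error, whenever the state is $\rho_j$. We determine the optimal asymptotic number of input copies per output copy, for all finite-dimensional states with full support and pairwise distinct $\rho_j$. One three-stage strategy with quantum memory approaches the optimum under every hypothesis simultaneously, whether the sample size is bounded in expectation or in probability. Each optimal rate is given by a variational formula over matrix polynomials acting on a single copy. It also equals the largest ratio of divergences that obey data processing and a Wald identity. Below this rate, we find the exact exponent of the best probability of stopping in time. For two hypotheses, the rate is a ratio of Umegaki relative entropies when the targets commute. When the sources commute, the cost of the target is its Belavkin–Staszewski relative entropy.

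## I. Introduction

We consider the problem of converting one quantum experiment, that is, a family of states indexed by an unknown hypothesis, into another. The problem goes back to Blackwell [4]. Its importance is that an exact conversion lets the source replace the target in every later task, including tasks that depend on exponentially rare events. If a vanishing error were allowed under every hypothesis, the problem would be trivial, since one could identify the hypothesis and prepare the target.

In the *fixed-length* setup, a channel must map $\rho_j^{\otimes N}$ to $\sigma_j^{\otimes n}$ for all $j$. Classically, the best ratio $N/n$ is determined by a continuum of Rényi divergences [5, 6]. For a class of quantum pairs that split into pure components, it is determined by the $\alpha$-$z$ divergences [7]. The recent preprint [8] studies further additive divergences, including "circle divergences", and exhibits pairs for which exact conversion costs strictly more than approximate conversion. The ratio of relative entropies is the answer for pairs when an error is tolerated on one of the two states [9, 10].

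Hypothesis testing suggests another way to remove the Rényi constraints. A test is a conversion whose output is a classical guess, and its fixed-length error exponents obey a Rényi trade-off. Following Wald [3] and Martínez-Vargas et al. [2], Li, Tan and Tomamichel [1] showed that this trade-off disappears when the number of copies is random: an adaptive sequential test attains $D(\rho_0\|\rho_1)$ and $D(\rho_1\|\rho_0)$ together. Later work treated inconclusive outcomes [11] and composite hypotheses [12]. On the classical side, relative entropies describe the cost of producing a binary experiment by stopping a Brownian signal [13], and they have been characterized axiomatically as costs of information [14].

Is the phenomenon found in [1] peculiar to testing, or does it hold for every use of the samples, including the exact production of noncommuting states? We show that it holds for all conversions between finite families with full support and distinct source states, and we find the rates. Under these assumptions our results are as follows.

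1. There is no trade-off between the sample sizes under different hypotheses. The rate region is an orthant whose corner is given by a single-copy variational formula (Theorem 3). The same functionals give the exact strong converse exponent (Theorem 4).

2. Wald's inequality, applied to all divergences that satisfy data processing and a Wald identity, is the only obstruction to conversion (Theorem 5).

3. For two hypotheses, the rates have closed forms when either pair commutes (Corollary 6). They also do, under the expectation constraint, when each copy is measured on arrival (Theorem 7). In general, the Umegaki and Belavkin–Staszewski relative entropies together do not determine the rate (Proposition 8).

The converse is a complex interpolation argument in the sense of [16]. In view of [8], we claim no priority for defining information quantities on the circle. The main work is achievability. A theorem of Poletsky [17] turns the absence of an interpolation obstruction into one Kraus operator, whose success probability is not exponentially small. We raise this probability to nearly one while preserving an exact operator inequality. This step plays a role similar to that of blurring in [19]. We then combine a preliminary estimate of the hypothesis, as in sequential design [27], with an exact correction of the remainder, as in Bernoulli factories [20].

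Section II describes the model and Section III states the results. Section IV collects tools, and Section V contains the proofs.

## II. Problem Setting

### A. Notation

Let $\Theta=\{0,\dots,m\}$ with $m\ge1$. An *experiment* is a family $\boldsymbol\rho=(\rho_j)_{j\in\Theta}$ of states with full support on a finite-dimensional space. A family with a common support is identified with its restriction to that support. Tensor products and direct sums are taken componentwise.

We fix a *source* experiment $\boldsymbol\rho$ on $A$, whose states are pairwise distinct, and a *target* experiment $\boldsymbol\sigma$ on $B$. Let $\kappa>0$ be the smallest eigenvalue of all these states. The operator and Hilbert–Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. A *subchannel* is a completely positive, trace non-increasing map. Logarithms are natural.

### B. Sequential Conversions

A strategy holds a finite-dimensional quantum memory, which may grow with time and includes any classical record. At each step it applies an instrument to the memory. It then either requests another copy or stops with an output on $B^{\otimes n}$. Let $T$ be the number of copies requested. We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation when the copies are in state $\rho_j$.

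The output on the event $\{T\le N\}$ is described by a subchannel $\Lambda_N$ from $A^{\otimes N}$ to $B^{\otimes n}$. The strategy is an *exact $n$-conversion* if
$$\lim_{N\to\infty}\Lambda_N(\rho_j^{\otimes N})=\sigma_j^{\otimes n}\qquad\text{for all }j\in\Theta .$$
Thus it stops almost surely, and its output is exactly the target once the memory and $T$ are discarded. There is no postselection. Since the sequence on the left is increasing,
$$\Lambda_N(\rho_j^{\otimes N})\le\sigma_j^{\otimes n},\qquad \operatorname{Tr}\Lambda_N(\rho_j^{\otimes N})=\mathbb P_j(T\le N).\tag{1}$$

### C. Constraints and Achievable Rates

**Definition 1 (Rate regions).** A vector $(r_i)_{i\in\Theta}$ of nonnegative numbers is *achievable under the expectation constraint* if there are exact $n$-conversions with
$$\limsup_{n\to\infty}\frac{\mathbb E_i[T_n]}n\le r_i\qquad\text{for all }i.$$
For $0<\varepsilon<1$, it is *achievable under the probabilistic constraint* if instead $\limsup_n\mathbb P_i(T_n>nr_i)<\varepsilon$ for all $i$. The closures of these two sets are denoted by $\mathcal A_{\rm E}$ and $\mathcal A_{\rm P}(\varepsilon)$.

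### D. Information Quantities

Add a symbol $*$ to $\Theta$. For matrices $F$ on $B$ and $G$ on $A$, define the norms
$$|F|_j=\|F\sigma_j^{1/2}\|_2,\qquad [G]_j=\|\rho_j^{-1/2}G\|_\infty\qquad(j\in\Theta),$$
$$|F|_*=\|F\|_\infty,\qquad [G]_*=\|G\|_2 .$$
For every $j\in\Theta\cup\{*\}$ they satisfy
$$|F|_j\ge\sqrt\kappa\,\|F\|_\infty,\qquad [G]_j\ge\|G\|_2.\tag{2}$$

A *colouring* is a measurable map $c$ from the unit circle to $\Theta\cup\{*\}$. With $\mathrm d\zeta$ the uniform probability measure on the circle, put
$$\Psi_c(\boldsymbol\sigma)=\sup_{F(0)=I}\ -\!\int\log|F(\zeta)|^2_{c(\zeta)}\,\mathrm d\zeta,\qquad 
\Phi_{i,c}(\boldsymbol\rho)=\inf_{G(0)=\rho_i^{1/2}}\int\log[G(\zeta)]^2_{c(\zeta)}\,\mathrm d\zeta .$$
Here $F$ and $G$ range over matrix-valued polynomials in one complex variable.

The logarithm of a norm of such a polynomial is subharmonic. Together with (2) and the constant polynomials, this gives $0\le\Psi_c\le\log(1/\kappa)$ and $0\le\Phi_{i,c}<\infty$. With the convention $0/0=0$, define
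$$r_i^*=\sup_c\frac{\Psi_c(\boldsymbol\sigma)}{\Phi_{i,c}(\boldsymbol\rho)},\qquad 
E_i(r)=\sup_c\big\{\Psi_c(\boldsymbol\sigma)-r\,\Phi_{i,c}(\boldsymbol\rho)\big\}\quad(r>0).\tag{3}$$
The colouring $c\equiv*$ shows that $E_i\ge0$. The function $E_i$ is finite and convex, hence continuous, and $E_i(r)=0$ exactly when $r\ge r_i^*$.

**Definition 2 (Wald divergences).** A function $\mathbb D$ from experiments to $[0,\infty)$ is a *Wald divergence at $i$* if it does not increase under channels and
$$\mathbb D\big(\boldsymbol\alpha\oplus(\boldsymbol\beta\otimes\boldsymbol\tau)\big)=\mathbb D(\boldsymbol\alpha\oplus\boldsymbol\beta)+(\operatorname{Tr}\beta_i)\,\mathbb D(\boldsymbol\tau)\tag{4}$$
whenever $\boldsymbol\alpha\oplus\boldsymbol\beta$ and $\boldsymbol\tau$ are experiments. The summand $\boldsymbol\alpha$ may be absent, so $\mathbb D$ is additive under tensor products.

Identity (4) says that a sample taken with probability $q$ under hypothesis $i$ is worth $q$ samples. Examples are $D(\rho_i\|\rho_j)$, $\widehat D(\rho_i\|\rho_j)$ and $D_t(\rho_i\|\rho_j)$, where
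$$D(\rho\|\omega)=\operatorname{Tr}\rho(\log\rho-\log\omega),\qquad \widehat D(\rho\|\omega)=\operatorname{Tr}\rho\log(\rho^{1/2}\omega^{-1}\rho^{1/2}),$$
$$D_t(\rho\|\omega)=\tfrac1t\,D\big(\rho\,\big\|\,\omega^{1/2}(\omega^{-1/2}\rho\,\omega^{-1/2})^{1-t}\omega^{1/2}\big),\qquad 0<t\le1 .$$
These are the Umegaki, Belavkin–Staszewski and geometric relative entropies. Data processing is known for each [23, 24], and (4) follows directly from the formulas. We have $D\le\widehat D$, with equality exactly for commuting states [23]. Finally, $D_{\mathcal M}$ denotes the measured relative entropy.

## III. Main Results

Throughout this section, all states have full support and the source states are pairwise distinct.

### A. Rate Regions with Quantum Memory

**Theorem 3.** *Every $r_i^*$ is finite, and for every $0<\varepsilon<1$,*
$$\mathcal A_{\rm E}=\mathcal A_{\rm P}(\varepsilon)=\big\{(r_i)_{i\in\Theta}:\ r_i\ge r_i^*\text{ for all }i\big\}.$$
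*Every vector with $r_i>r_i^*$ for all $i$ is achieved by strategies that request at most three batches of copies and always stop within $O(n)$ copies.*

**Theorem 4.** *For every $i$ and $r>0$, every exact $n$-conversion satisfies $\mathbb P_i(T\le rn)\le e^{-nE_i(r)}$. Moreover, with the supremum over exact $n$-conversions,*
$$\lim_{n\to\infty}-\frac1n\log\,\sup\,\mathbb P_i(T\le rn)=E_i(r).$$

**Theorem 5.** *With the maximum over all nonzero Wald divergences at $i$,*
$$r_i^*=\max_{\mathbb D}\frac{\mathbb D(\boldsymbol\sigma)}{\mathbb D(\boldsymbol\rho)} .$$

**Corollary 6.** *Let $\Theta=\{i,j\}$. Then*
$$\max\left\{\frac{D(\sigma_i\|\sigma_j)}{D(\rho_i\|\rho_j)},\ \frac{\widehat D(\sigma_i\|\sigma_j)}{\widehat D(\rho_i\|\rho_j)}\right\}\le r_i^*\le\frac{\widehat D(\sigma_i\|\sigma_j)}{D(\rho_i\|\rho_j)}.\tag{5}$$
*The two bounds coincide if the source states commute or the target states commute.*

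*For any finite $\Theta$, if both families are commuting, then $r_i^*=\max_{j\ne i}D(\sigma_i\|\sigma_j)/D(\rho_i\|\rho_j)$.*

### B. Rate Regions with Single-Copy Measurements

Suppose that each copy is measured on arrival with an adaptively chosen measurement, as in [1]. The output is then prepared from the classical record.

**Theorem 7.** *For $\Theta=\{0,1\}$, the rate region of these strategies under the expectation constraint is*
$$\left\{(r_0,r_1):\ r_0\ge\frac{\widehat D(\sigma_0\|\sigma_1)}{D_{\mathcal M}(\rho_0\|\rho_1)},\quad r_1\ge\frac{\widehat D(\sigma_1\|\sigma_0)}{D_{\mathcal M}(\rho_1\|\rho_0)}\right\}.$$

### C. Discussion of the Main Results

For a pair of states, Corollary 6 identifies $D$ as the amount of classical information that can be extracted exactly. It identifies $\widehat D$ as the amount needed to produce the pair exactly, which turns Matsumoto's reverse test [15] into an optimal sample rate.

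The rates of converting a quantum pair into a pair of distinct classical distributions and back therefore multiply to $\widehat D/D$. This round trip is asymptotically lossless exactly when the quantum pair commutes.

Formula (3) involves no tensor powers of the states. It is nevertheless an infinite-dimensional optimization. We do not claim that it can be evaluated efficiently, or that the strategies have efficient circuits.

### D. Examples

The gain over fixed-length conversion is unbounded. Take any source pair and the classical targets
$$\sigma_0=(\eta,\eta^2,1-\eta-\eta^2),\qquad \sigma_1=(\eta^2,\eta,1-\eta-\eta^2).$$
Monotonicity of the max-relative entropy forces $N/n\ge\log(1/\eta)/D_{\max}(\rho_0\|\rho_1)$ at fixed length. This diverges as $\eta\to0$. Both sequential rates, $(\eta-\eta^2)\log(1/\eta)/D(\rho_i\|\rho_{1-i})$, tend to zero.

Neither bound in (5) is tight in general. For the upper bound, take equal noncommuting source and target. The lower bound is covered by the following statement.

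**Proposition 8.** *There are pairs with $D(\rho_0\|\rho_1)=D(\sigma_0\|\sigma_1)$ and $\widehat D(\rho_0\|\rho_1)=\widehat D(\sigma_0\|\sigma_1)$ for which $r_0^*>1$.*

## IV. Preliminaries

We use two results from several complex variables.

**Theorem 9.**

(a) (Poletsky [17].) *Let $\phi:\mathbb C^k\to[-\infty,\infty)$ be upper semicontinuous. Then*
$$u(x)=\inf\left\{\int\phi(f(\zeta))\,\mathrm d\zeta:\ f:\mathbb C\to\mathbb C^k\text{ polynomial},\ f(0)=x\right\}$$
*is plurisubharmonic or identically $-\infty$.*

(b) ([18, Theorem 4.3.4].) *Let $\mathcal K\subset\mathbb C^k$ be compact and let $u$ be plurisubharmonic on $\mathbb C^k$. If $u(x)>\sup_{\mathcal K}u$, then some polynomial $q$ satisfies $|q(x)|>1\ge\sup_{\mathcal K}|q|$.*

Part (a) is usually stated for maps holomorphic near the closed disc. Taylor truncation and Fatou's lemma show that polynomials give the same infimum.

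Next we recall Schur–Weyl duality [21]. We write $\mathrm{poly}$ for a positive factor bounded by a polynomial in the number of copies. For matrices $G$ on $A$,
$$A^{\otimes N}=\bigoplus_\lambda V_\lambda\otimes\mathbb C^{m_\lambda},\qquad G^{\otimes N}=\bigoplus_\lambda\pi_\lambda(G)\otimes I .$$
Here $\lambda$ ranges over partitions of $N$ with at most $\dim A$ parts. The $\pi_\lambda$ are inequivalent irreducible representations, and $\pi_\lambda(G^\dagger)=\pi_\lambda(G)^\dagger$. Put
$$\tilde A=\bigoplus_\lambda V_\lambda,\qquad \pi=\bigoplus_\lambda\pi_\lambda,\qquad \tilde\rho_j=\bigoplus_\lambda m_\lambda\pi_\lambda(\rho_j).$$
Then $\dim\tilde A\le\mathrm{poly}$ and $\operatorname{Tr}\tilde\rho_j\pi(G)=(\operatorname{Tr}\rho_jG)^N$. Discarding the multiplicity spaces, or restoring them in the maximally mixed state, converts between $\rho_j^{\otimes N}$ and $\tilde\rho_j$ for all $j$ at once.

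Let $\xi_\lambda=\operatorname{diag}(\lambda/N)$, and let $H$ denote Shannon entropy. The standard estimate $m_\lambda\ge e^{NH(\lambda/N)}/\mathrm{poly}$ and the contribution of the highest weight give
$$m_\lambda\operatorname{Tr}\pi_\lambda(\xi_\lambda)\ge1/\mathrm{poly}.\tag{6}$$

Define $\tilde B$ and $\tilde\sigma_j$ in the same way from $n$ copies of the target, with partitions denoted by $\mu$. For $K:\tilde A\to\tilde B$, let
$$\|K\|_{(j)}=\|\tilde\sigma_j^{-1/2}K\tilde\rho_j^{1/2}\|_\infty,\qquad\text{so that}\qquad K\tilde\rho_jK^\dagger\le\|K\|_{(j)}^2\,\tilde\sigma_j .$$
For operators on $\tilde A$ we use $\tilde\rho_j$ on both sides, and for operators on $\tilde B$ we use $\tilde\sigma_j$. These norms are submultiplicative.

The first lemma shows that exact conversion is always possible at some linear cost.

**Lemma 10.** *Let $L\ge0$. Any experiment $\boldsymbol\tau$ with $\tau_j\ge e^{-L}I$ for all $j$ can be prepared exactly by measuring $O(L+1)$ source copies individually. The implied constant depends only on the source.*

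*Proof.* Repeating an informationally complete measurement $\ell$ times gives an estimate of the hypothesis whose error probability is exponentially small in $\ell$. Choose $\ell=O(L+1)$ so that it is at most $e^{-L}/4$.

Let $W_{jk}$ be the probability of estimate $k$ under hypothesis $j$. In the maximum row sum norm, $\|W-I\|\le e^{-L}/2$, so $\|W^{-1}-I\|\le e^{-L}$. The rows of $W^{-1}$ sum to one. Hence $\omega_k=\sum_l(W^{-1})_{kl}\tau_l$ has unit trace and $\|\omega_k-\tau_k\|_\infty\le e^{-L}$, so $\omega_k$ is a state. Preparing $\omega_k$ on estimate $k$ produces $\sum_kW_{jk}\omega_k=\tau_j$. ∎

The second lemma concerns transitions between vectors that are likely under one hypothesis. Such a transition can be approximated very accurately at a small cost under the other hypotheses.

**Lemma 11.** *Let $\gamma,w>0$, and let $x,y$ be unit eigenvectors of $\tilde\rho_i$ with eigenvalues at least $w$. There is an operator $S=S_{yx}$ on $\tilde A$ such that, with $\epsilon=\mathrm{poly}\cdot w^{-1}e^{-\gamma^2N/8}$,*
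$$\big\|S-|y\rangle\langle x|\big\|_\infty\le\epsilon,\qquad \big\|S-|y\rangle\langle x|\big\|_{(i)}\le w^{-1/2}\epsilon,$$
$$\|S\|_\infty\le1,\qquad \|S\|_{(i)}\le w^{-1/2},\qquad \|S\|_{(j)}\le w^{-1/2}\kappa^{-\gamma N/2}\quad(j\in\Theta).$$
*The same holds on $\tilde B$, with $n$ in place of $N$.*

*Proof.* The group $GL(A)$ acts on operators on $\tilde A$ by $g\cdot Z=\pi(g)Z\pi(g)^{-1}$. Unitaries act unitarily for the Hilbert–Schmidt inner product. Decompose $X=|y\rangle\langle x|$ into orthogonal isotypic components $X_\nu$, labelled by highest weights $\nu\in\mathbb Z^{\dim A}$. The number of labels and the dimensions $d_\nu$ of the irreducible representations are at most $(\dim\tilde A)^2$. Define
$$S=\sum_{\|\nu\|_1\le\gamma N}X_\nu .$$
Then $\|S\|_\infty\le\|S\|_2\le1$.

*The discarded components.* Fix $\nu$ with $\|\nu\|_1>\gamma N$. Let $J=\operatorname{diag}(\operatorname{sgn}\nu_k)$ and $g=e^{tJ}U$, where $t>0$ and $U$ is a Haar random unitary. By Schur's lemma, the mean of $\|g\cdot X_\nu\|_2^2$ is $\|X_\nu\|_2^2$ times the normalized character at $e^{2tJ}$. Keeping only the highest weight gives
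$$\mathbb E_U\|g\cdot X\|_2^2\ge d_\nu^{-1}e^{2t\|\nu\|_1}\|X_\nu\|_2^2 .$$

Both $|x\rangle\langle x|$ and $|y\rangle\langle y|$ are at most $\tilde\rho_i/w$. With $J'=U^\dagger JU$, it follows that
$$\|g\cdot X\|_2^2=\langle y|\pi(e^{2tJ'})|y\rangle\,\langle x|\pi(e^{-2tJ'})|x\rangle
\le w^{-2}\big(\operatorname{Tr}\rho_ie^{2tJ'}\cdot\operatorname{Tr}\rho_ie^{-2tJ'}\big)^N\le w^{-2}e^{4t^2N}.$$
The last step is Hoeffding's lemma for a variable in $[-1,1]$, and the two linear terms cancel. Taking $t=\gamma/4$ and summing over $\nu$ yields $\|S-X\|_2\le\epsilon$.

*The weighted norms.* The map $\Delta(Z)=\tilde\rho_i^{-1/2}Z\tilde\rho_i^{1/2}$ is the action of $\rho_i^{-1/2}$ followed by conjugation with $\bigoplus_\lambda m_\lambda^{-1/2}I$. The latter commutes with the group action, so $\Delta$ preserves every isotypic component.

Now $\Delta X=sX$ for some $0<s\le w^{-1/2}$. Hence $\Delta S=sS$, which proves both bounds in $\|\cdot\|_{(i)}$. Furthermore,
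$$\tilde\rho_j^{-1/2}S\tilde\rho_j^{1/2}=g\cdot\Delta S,\qquad g=\rho_j^{-1/2}\rho_i^{1/2}.$$
The singular values of $g$ lie in $[\kappa^{1/2},\kappa^{-1/2}]$. Every weight of the representation $\nu$ lies in the convex hull of the permutations of $\nu$, so its $\ell_1$ norm is at most $\|\nu\|_1$. By the singular value decomposition, $g$ therefore acts on the retained components with norm at most $\kappa^{-\gamma N/2}$. ∎

## V. Proofs of the Main Results

### A. Achievability Proofs of Theorems 3 and 4

In Lemmas 12, 13 and 15, fix $i\in\Theta$ and $r>0$. Put $N=\lfloor rn\rfloor$ and $z_0=(I,\rho_i^{1/2})$.

**Lemma 12.** *There are scalar polynomials $p_n(F,G)$, homogeneous of degree $n$ in the entries of $F$ and of degree $N$ in those of $G$, such that*
$$|p_n(F,G)|\le|F|_j^n\,[G]_j^N\quad\text{for all }j\in\Theta\cup\{*\},\qquad |p_n(z_0)|^2\ge e^{-nE_i(r)-o(n)}.$$

*Proof.* Fix $0<\delta<r$. Put $r'=r-\delta$, $E=E_i(r')$ and $t=e^{-(E+\delta)/2}$. Apply Theorem 9(a) to
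$$\phi(F,G)=\min_{j\in\Theta\cup\{*\}}\big\{\log|F|_j^2+r'\log[G]_j^2\big\}.$$
Minimizing over $j$ at each point of the circle is the same as minimizing over colourings. Hence the envelope $u$ satisfies $u(z_0)=-E$. Constant maps show that $u\le\phi$.

For $R>\kappa^{-1/2}$, consider the compact set
$$\mathcal K=\{(F,G):\ \phi(F,G)\le-E-\delta,\ \|F\|_\infty\le R,\ \|G\|_\infty\le R\}.$$
Theorem 9(b) gives a polynomial $q$ with $|q(z_0)|>1\ge\sup_{\mathcal K}|q|$.

The set $\mathcal K$ is invariant under separate phase rotations of $F$ and $G$. Thus each of the $O(k^2)$ bihomogeneous components of $q^k$ is bounded by one on $\mathcal K$. Since $|q(z_0)|^k$ grows exponentially, for large $k$ some component $p$, of bidegree $(a,b)$, satisfies
$$|p(z_0)|>1\ge\sup_{\mathcal K}|p| .$$

The point $(tR^{-r'}I,\,R\rho_i^{1/2})$ lies in $\mathcal K$. Homogeneity therefore gives $(tR^{-r'})^aR^b<1$. This forces $a\ge1$. It also gives $b\le ra$, provided $R$ was chosen with $\log(1/t)\le\delta\log R$.

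By (2), every pair with $|F|_j=t$ and $[G]_j=1$ lies in $\mathcal K$. Hence $|t^ap(F,G)|\le|F|_j^a[G]_j^b$ for all $F$, $G$ and $j$. With $l=\lfloor n/a\rfloor$, set
$$p_n=(t^ap)^l\,\big(\sqrt\kappa\,F_{11}\big)^{n-la}\,\big(\operatorname{Tr}\rho_i^{1/2}G\big)^{N-lb}.$$
By (2), this polynomial obeys the required upper bounds. Also $|p_n(z_0)|^2\ge\kappa^ae^{-n(E+\delta)}$. Let $\delta\to0$ slowly with $n$ and use the continuity of $E_i$. ∎

**Lemma 13.** *There are operators $K:\tilde A\to\tilde B$ with*
$$\|K\|_\infty\le1,\qquad \|K\|_{(j)}\le1\quad(j\in\Theta),\qquad \operatorname{Tr}K\tilde\rho_iK^\dagger\ge e^{-nE_i(r)-o(n)}.$$

*Proof.* The polynomial $p_n$ is a linear function of $F^{\otimes n}\otimes G^{\otimes N}$. It can therefore be written as
$$p_n(F,G)=\sum_{\lambda,\mu,x,y}\langle y|\pi_\mu(F)\,L_{\lambda\mu xy}\,\pi_\lambda(G)|x\rangle .$$
Here $x$ and $y$ run over orthonormal bases of $V_\lambda$ and $V_\mu$, and $L_{\lambda\mu xy}:V_\lambda\to V_\mu$. There are polynomially many terms. So one of these operators, $L:V_\lambda\to V_\mu$, satisfies
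$$\|L\pi_\lambda(\rho_i)^{1/2}\|_2\ge|p_n(z_0)|/\mathrm{poly}.\tag{7}$$

For independent Haar random unitaries $U$ and $V$, Schur orthogonality gives
$$\mathbb E_{U,V}|p_n(UF,GV)|^2=\sum_{\lambda',\mu',x,y}\frac{\|\pi_{\mu'}(F)L_{\lambda'\mu'xy}\pi_{\lambda'}(G)\|_2^2}{\dim V_{\lambda'}\dim V_{\mu'}} .$$
Since $|UF|_j=|F|_j$ and $[GV]_j=[G]_j$, Lemma 12 implies
$$\|\pi_\mu(F)L\pi_\lambda(G)\|_2^2\le\mathrm{poly}\cdot|F|_j^{2n}[G]_j^{2N}.$$

For $j=*$, take $F=I$ and $G=U\xi_\lambda^{1/2}$. For $j\in\Theta$, take $F=\xi_\mu^{1/2}U\sigma_j^{-1/2}$ and $G=\rho_j^{1/2}$. In each case both norms on the right equal one. Averaging over $U$ and using (6) gives
$$\|L\|_2^2\le\mathrm{poly}\cdot m_\lambda,\qquad \|\pi_\mu(\sigma_j)^{-1/2}L\pi_\lambda(\rho_j)^{1/2}\|_2^2\le\mathrm{poly}\cdot m_\mu .$$
Thus $K=L/\sqrt{\mathrm{poly}\cdot m_\lambda}$, extended by zero, has the required norm bounds. The trace bound follows from (7). ∎

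This already proves achievability in Theorem 4. Compress $N$ copies, apply the Kraus operator $K/\sqrt2$, and decompress the output. The successful branch produces some $\omega_j\le\frac12\sigma_j^{\otimes n}$, with $\operatorname{Tr}\omega_i\ge e^{-nE_i(r)-o(n)}$. On failure, use Lemma 10 with fresh copies to prepare the normalization of $\sigma_j^{\otimes n}-\omega_j$. Failure has probability $1-\operatorname{Tr}\omega_j$, so the total output is exactly $\sigma_j^{\otimes n}$.

For Theorem 3 the success probability must tend to one.

**Definition 14.** The rate $r$ is *$i$-feasible* if there are subchannels $\Gamma_n$ on $N=\lfloor rn\rfloor$ copies with
$$\Gamma_n(\rho_i^{\otimes N})\le\sigma_i^{\otimes n},\qquad \operatorname{Tr}\Gamma_n(\rho_i^{\otimes N})\to1,\qquad \Gamma_n(\rho_j^{\otimes N})\le e^{o(n)}\sigma_j^{\otimes n}\quad(j\ne i).$$

**Lemma 15.** *If $E_i(r)=0$, then $r$ is $i$-feasible.*

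*Proof.* It suffices to work on $\tilde A$ and $\tilde B$. Fix $\gamma\in(0,1)$, and put $\delta=\gamma^2\min\{1,r\}/32$ and $w=e^{-\delta n}$. Diagonalize
$$\tilde\rho_i=\sum_xa_x|x\rangle\langle x|,\qquad \tilde\sigma_i=\sum_yb_y|y\rangle\langle y| .$$
Call an eigenvector *likely* if its eigenvalue is at least $w$. The other eigenvectors have total weight at most $\mathrm{poly}\cdot w$, which tends to zero.

Take $K$ from Lemma 13. Since $\sum_{x,y}a_x|\langle y|K|x\rangle|^2\ge e^{-o(n)}$, for large $n$ some entry $k_0=\langle y_0|K|x_0\rangle$ satisfies $a_{x_0}|k_0|^2\ge w$. Then $|k_0|^2\ge w$ and $x_0$ is likely. The bound $\|K\|_{(i)}\le1$ gives $b_{y_0}\ge a_{x_0}|k_0|^2$, so $y_0$ is likely too.

For likely $x$ and $y$, use Lemma 11 on both spaces to define
$$K_{yx}=k_0^{-1}\,S^B_{yy_0}\,K\,S^A_{x_0x}.$$
Then
$$K_{yx}-|y\rangle\langle x|=k_0^{-1}\Big[\big(S^B_{yy_0}-|y\rangle\langle y_0|\big)KS^A_{x_0x}+|y\rangle\langle y_0|K\big(S^A_{x_0x}-|x_0\rangle\langle x|\big)\Big].$$
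Our choice of $\delta$ makes $\epsilon\le\mathrm{poly}\cdot w^3$ on both spaces. By submultiplicativity, the displayed difference has norm at most $\mathrm{poly}\cdot w^{3/2}$ in both $\|\cdot\|_\infty$ and $\|\cdot\|_{(i)}$. For large $n$ this is at most $w$. In addition,
$$\|K_{yx}\|_{(j)}\le w^{-3/2}\kappa^{-\gamma(n+N)/2}.\tag{8}$$

Let $\eta=w(\dim\tilde A\dim\tilde B)^{1/2}$, which tends to zero, and define
$$\Gamma(Z)=(1+\eta)^{-2}\sum_{x,y\text{ likely}}b_y\,K_{yx}ZK_{yx}^\dagger .$$
We check its properties in turn.

- The block column with entries $\sqrt{b_y}\,K_{yx}$ is within $\eta$, in operator norm, of the block column with entries $\sqrt{b_y}\,|y\rangle\langle x|$. The latter is a contraction, so $\Gamma$ is a subchannel.

- The block row with entries $\sqrt{b_y}\,\tilde\sigma_i^{-1/2}K_{yx}\tilde\rho_i^{1/2}$ is within $\eta$ of the block row with entries $\sqrt{a_x}\,|y\rangle\langle x|$. The latter is also a contraction, so $\Gamma(\tilde\rho_i)\le\tilde\sigma_i$.

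- The first comparison also gives
$$(1+\eta)\sqrt{\operatorname{Tr}\Gamma(\tilde\rho_i)}\ \ge\ \Big(\sum_{x,y\text{ likely}}a_xb_y\Big)^{1/2}-\eta\ \longrightarrow\ 1 .$$

- By (8), $\Gamma(\tilde\rho_j)\le\mathrm{poly}\cdot w^{-3}\kappa^{-\gamma(n+N)}\tilde\sigma_j$. For large $n$ this is at most $e^{C\gamma n}\tilde\sigma_j$, with $C$ independent of $\gamma$.

Letting $\gamma\to0$ slowly with $n$ completes the proof. ∎

**Lemma 16.** *Suppose $r_i$ is $i$-feasible for every $i$. Then there are exact $n$-conversions with at most three batches such that $T\le Cn$ always, and $\mathbb P_i(T>nr_i+o(n))\to0$ for every $i$. In particular, $\mathbb E_i[T]\le nr_i+o(n)$.*

*Proof.* Let $\Gamma^{(i)}$ be the subchannel for $i$, acting on $N_i=\lfloor nr_i\rfloor$ copies. Let $s_n=e^{o(n)}$, with $s_n\ge1$, bound all the factors in Definition 14.

*First stage.* Measure $o(n)$ copies individually to estimate the hypothesis with error probability at most $1/(2ns_n)$. Let $W_{jk}$ be the probability of estimate $k$ under hypothesis $j$.

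*Second stage.* On estimate $k$, apply $(1-\frac1n)\Gamma^{(k)}$ to $N_k$ new copies, and stop if it succeeds. Under hypothesis $j$, the subnormalized output so far is
$$\omega_j=\Big(1-\frac1n\Big)\sum_kW_{jk}\,\Gamma^{(k)}(\rho_j^{\otimes N_k})\le\Big(1-\frac1{2n}\Big)\sigma_j^{\otimes n}.$$
Moreover, $\operatorname{Tr}\omega_j\to1$.

*Third stage.* On failure, discard everything. The states
$$\tau_j=\frac{\sigma_j^{\otimes n}-\omega_j}{1-\operatorname{Tr}\omega_j}$$
satisfy $\tau_j\ge\frac{\kappa^n}{2n}I$. Lemma 10 prepares them exactly from $O(n)$ new copies.

The total output is $\omega_j+(1-\operatorname{Tr}\omega_j)\tau_j=\sigma_j^{\otimes n}$. Under hypothesis $i$, with probability tending to one, the estimate is $i$ and the second stage succeeds. ∎

Lemmas 15 and 16 show that every vector with $r_i>r_i^*$ for all $i$ is achievable under both constraints.

### B. Converse Proofs of Theorems 3 and 4

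Take an exact $n$-conversion, and let $M_\alpha$ be Kraus operators of $\Lambda_N$. For polynomials $F$ and $G$ with $F(0)=I$ and $G(0)=\rho_i^{1/2}$, put
$$h(\zeta)=\sum_\alpha\big\|F(\zeta)^{\otimes n}M_\alpha G(\zeta)^{\otimes N}\big\|_2^2=\operatorname{Tr}\Big[(F^\dagger F)^{\otimes n}\,\Lambda_N\big((GG^\dagger)^{\otimes N}\big)\Big].$$
Then $\log h$ is subharmonic or identically $-\infty$, and $h(0)=\mathbb P_i(T\le N)$.

For $j\in\Theta$ we have $GG^\dagger\le[G]_j^2\rho_j$, so (1) gives $h\le|F|_j^{2n}[G]_j^{2N}$. The same bound holds for $j=*$ because $\Lambda_N$ does not increase the trace. Use the bound with $j=c(\zeta)$, average its logarithm over the circle, and optimize over $F$ and $G$. This gives
$$\log\mathbb P_i(T\le N)\le N\,\Phi_{i,c}(\boldsymbol\rho)-n\,\Psi_c(\boldsymbol\sigma)$$
for every colouring. Taking $N=\lfloor rn\rfloor$ completes the proof of Theorem 4.

If $0<r<r_i^*$, then $E_i(r)>0$, so $\mathbb P_i(T_n\le rn)\to0$ along every sequence of exact conversions. Hence no vector with $r_i<r_i^*$ is achievable under either constraint. Lemma 10 gives exact conversions from $O(n)$ copies, so $r_i^*$ is finite. This completes the proof of Theorem 3. ∎

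Lemma 10 also provides a $j$-feasible rate for every $j$. Lemma 16 and the converse therefore show that
$$\text{every $i$-feasible rate is at least } r_i^*.\tag{9}$$

### C. Proof of Theorem 5

Let $\mathbb D$ be a nonzero Wald divergence at $i$. By Lemma 10 and additivity, $\mathbb D(\boldsymbol\rho)>0$.

Consider an exact conversion with bounded $T$. At each step, its state is the direct sum of a stopped part and a running part. Each part has a support independent of the hypothesis, because the source states have full support. By (4), supplying copy $k+1$ to the running part raises $\mathbb D$ by $\mathbb P_i(T>k)\,\mathbb D(\boldsymbol\rho)$. Processing cannot raise $\mathbb D$, and its initial value is zero. Summing over $k$ gives Wald's inequality
$$n\,\mathbb D(\boldsymbol\sigma)\le\mathbb E_i[T]\,\mathbb D(\boldsymbol\rho).$$
Bounded strategies approach $r_i^*$, so $r_i^*\ge\mathbb D(\boldsymbol\sigma)/\mathbb D(\boldsymbol\rho)$. If $r_i^*=0$, this proves the theorem.

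Suppose now that $r_i^*>0$. We use the separation method of ordered resource theories [26]. Write $\boldsymbol\alpha\succeq\boldsymbol\beta$ if rate one is $i$-feasible from $\boldsymbol\alpha$ to $\boldsymbol\beta$. Definition 14 makes sense for arbitrary experiments. Composing and tensoring subchannels shows that $\succeq$ is a preorder compatible with tensor products. It includes all conversions by a channel.

Order the free abelian group generated by experiments as follows: $\sum_k[\boldsymbol\alpha_k]\ge\sum_l[\boldsymbol\beta_l]$ if
$$\boldsymbol\chi\otimes\bigotimes_k\boldsymbol\alpha_k\ \succeq\ \boldsymbol\chi\otimes\bigotimes_l\boldsymbol\beta_l$$
for some experiment $\boldsymbol\chi$. Every generator is nonnegative, and $[\boldsymbol\rho]$ is an order unit by Lemma 10.

Suppose that $a[\boldsymbol\rho]\ge b[\boldsymbol\sigma]$ with integers $a\ge0$ and $b\ge1$. Prepare $\boldsymbol\chi$ from $k$ source copies and use it $M$ times. This gives $\boldsymbol\rho^{\otimes(aM+k)}\succeq\boldsymbol\sigma^{\otimes bM}$, so every rate above $(aM+k)/(bM)$ is $i$-feasible. Letting $M\to\infty$ and using (9) yields $a/b\ge r_i^*$. In particular, $a\le0$ is impossible, and the quotient by order-equivalence is nonzero.

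A nonzero partially ordered abelian group with order unit $e$ has the following property [25, Proposition 4.7]. For each element $x$, there is an additive monotone real function $f$ with
$$f(e)=1,\qquad f(x)=\inf\{a/b:\ ae\ge bx,\ a\in\mathbb Z,\ b\ge1\}.$$
We obtain a nonnegative, additive, $\succeq$-monotone function $\mathbb D$ with $\mathbb D(\boldsymbol\rho)=1$ and $\mathbb D(\boldsymbol\sigma)\ge r_i^*$.

It remains to verify (4). Put $X=\boldsymbol\alpha\oplus\boldsymbol\beta$, $Y=\boldsymbol\alpha\oplus(\boldsymbol\beta\otimes\boldsymbol\tau)$ and $q=\operatorname{Tr}\beta_i$. Then
$$X^{\otimes b}\otimes\boldsymbol\tau^{\otimes a}\succeq Y^{\otimes b}\quad\text{if }a/b>q,\qquad Y^{\otimes b}\succeq X^{\otimes b}\otimes\boldsymbol\tau^{\otimes a}\quad\text{if }a/b<q .$$
To see this, read the direct-sum labels and attach or detach the copies of $\boldsymbol\tau$. Abort if there are too few copies, and discard any surplus. The output is dominated by the target under every hypothesis. Under hypothesis $i$, the law of large numbers makes the abort probability vanish. Applying $\mathbb D$ and letting $a/b\to q$ from both sides proves (4). ∎

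### D. Proofs of Corollary 6 and Theorem 7

The lower bounds in Corollary 6 follow from Theorem 5.

For the upper bound in (5), we use the reverse test [15]. There are states $\omega_x$ and finite distributions $q_i,q_j$ with
$$\sigma_k=\sum_xq_k(x)\,\omega_x\quad(k=i,j),\qquad D(q_i\|q_j)=\widehat D(\sigma_i\|\sigma_j).$$
The quantum Stein lemma [22] gives tests $M_N$ with $\operatorname{Tr}\rho_i^{\otimes N}M_N\to1$ and $\operatorname{Tr}\rho_j^{\otimes N}M_N\le e^{-ND(\rho_i\|\rho_j)+o(N)}$.

Apply $M_N$ and, on acceptance, sample $x^n$ from $q_i^{\otimes n}$. Output $\omega_{x_1}\otimes\dots\otimes\omega_{x_n}$ if
$$q_i^{\otimes n}(x^n)\le e^{nD(q_i\|q_j)+n^{2/3}}\,q_j^{\otimes n}(x^n),$$
and abort in every other case. This subchannel satisfies Definition 14 whenever $rD(\rho_i\|\rho_j)\ge\widehat D(\sigma_i\|\sigma_j)$. By (9), the upper bound follows. Since $D=\widehat D$ on commuting pairs, the bounds coincide in the stated cases.

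For two commuting families, apply the same construction directly to the distributions. Use typical sets, for both source and target, that control all the likelihood ratios against $j\ne i$ at once. This proves the last statement of Corollary 6.

For achievability in Theorem 7, replace $M_N$ by a classical Stein test on the outcomes of a measurement attaining $D_{\mathcal M}(\rho_i\|\rho_j)$. All three stages of Lemma 16 then use only single-copy measurements and a final preparation.

For the converse, let $P_0$ and $P_1$ be the laws of the complete classical record, and let $j=1-i$. When the expected stopping times are finite, the supermartingale argument in the converse of [1] gives
$$D(P_i\|P_j)\le\mathbb E_i[T]\,D_{\mathcal M}(\rho_i\|\rho_j).$$
The function $\widehat D$ is jointly convex, homogeneous and lower semicontinuous, and $\widehat D(a\omega\|b\omega)=a\log(a/b)$ for every state $\omega$. Jensen's inequality for the final preparation therefore gives $n\widehat D(\sigma_i\|\sigma_j)\le D(P_i\|P_j)$. ∎

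### E. Proof of Proposition 8

For a noncommuting pair, put $\theta_t=(D_t-D)/(\widehat D-D)$. Fix any such pair $X$. Since $D_t\to D$ as $t\to1$, we can fix $t\in(0,1)$ with $\theta_t(X)<1/2$.

Let $\omega$ be a state with full support, and let $\psi$ be a unit vector that is not an eigenvector of $\omega$. Put $s=\langle\psi|\omega^{-1}|\psi\rangle$ and
$$Y=\big((1-\eta)|\psi\rangle\langle\psi|+\eta\,\omega,\ \omega\big).$$
As $\eta\to0$, we have $\widehat D(Y)\to\log s$ and $D(Y)\to-\langle\psi|\log\omega|\psi\rangle<\log s$. The second argument in the definition of $D_t(Y)$ tends to $s^{-t}|\psi\rangle\langle\psi|$. Lower semicontinuity gives $\liminf D_t(Y)\ge\log s$. Hence $\theta_t(Y)>1/2$ for small $\eta$.

Two operations leave $\theta_t$ unchanged. A flagged erasure with probability $1-q$ multiplies $D$, $\widehat D$ and $D_t$ by $q$. Tensoring with a commuting pair adds the same arbitrary nonnegative amount to all three.

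Use the first operation to give $X$ and $Y$ equal values of $\widehat D-D$, and the second to give them equal values of $D$. The resulting pairs $\boldsymbol\rho$ and $\boldsymbol\sigma$ have equal $D$ and equal $\widehat D$, while $D_t(\boldsymbol\sigma)>D_t(\boldsymbol\rho)$. Theorem 5 gives $r_0^*>1$. ∎
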